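# On the best constants in hitting time and mixing time comparisons of Metropolis-Hastings reversiblizations on a graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a finite connected graph $G$, consider all positive targets $\mu$ and all continuous-time proposals $Q$ whose moves are the edges of $G$, in both directions. Choi and Huang showed that, started from $\mu$, their second Metropolis-Hastings generator $M_2$ has no larger mean hitting times than the classical generator $M_1$. We determine how much of this survives from the worst initial state. For every nonempty proper set $A$ of states, the supremum over $(Q,\mu)$ of the ratio of worst-case mean hitting times of $A$ equals a combinatorially defined integer $\rho(G,A)$. For total variation mixing times, the supremum is within universal factors of $\rho(G)=\max_o\rho(G,\{o\})$. This number equals one exactly for trees and cycles. It is bounded on a family of graphs exactly when the family excludes some fan and some chain of triangles as minors. When $\mu$ is stationary for $Q$, we also compare $Q$ itself with $M_1$: over all such chains on $n$ states, the best constant for the worst-case mean time to hit a given state is $\lfloor n/2\rfloor$. Two groups of examples illustrate the results.

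## 1. Introduction

This paper concerns the two Metropolis-Hastings (MH) generators $M_1$ and $M_2$ of Choi and Huang (2020). They are built from a proposal $Q$ and a target $\mu$ by taking the smaller, respectively the larger, of the two flows across each edge. Thus $M_2$ dominates $M_1$ in the Peskun order, and Choi and Huang deduce that it is at least as good in spectral gap, asymptotic variance, capacity and hitting times from stationarity. Their total variation mixing time comparison starts from the worst state, and it loses a factor of order $1/\mu_{\min}$, where $\mu_{\min}=\min_x\mu(x)$. Standard spectral bounds reduce this to order $\log(1/\mu_{\min})$. We fix the graph of moves that the proposal may make, and ask for the best constant valid for all targets and all rates.

Earlier work treats particular graphs or particular chains. Ding and Peres (2013) and Hermon and Peres (2018) constructed graphs on which a bounded increase of edge weights slows mixing, in the latter case by a factor of order $\log n$ on $n$ vertices. Hermon and Kozma (2020) found sensitive Cayley graphs. On the positive side, Peres and Sousi (2015) proved that mixing times on trees are robust under bounded changes of the weights. Addario-Berry and Roberts (2018) extended robustness to bounded degree graphs roughly isometric to trees, when all conductances are comparable. Fill and Kahn (2013) and Lyons and White (2023) obtained monotonicity results from stochastic monotonicity and from group structure.

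We answer the question for every connected graph. The best constant for worst-case mean hitting times is exactly an integer, which we call the bypass number (Theorem 4.1). The same number gives the best constant for mixing times up to universal factors (Theorem 4.2). Consequently, the mixing comparison holds with a uniform constant on a family of graphs precisely when two explicit kinds of minor have bounded size there. To our knowledge, neither the formula nor this characterization was known. The main step of the upper bound dominates a Green function of $M_2$ by a mixture of Green functions of $M_1$, and bounds the mass of the mixture by counting edges on a single random path.

Section 2 sets up the generators and the electrical facts that we use. Section 3 defines the bypass number and interprets it through graph minors. The comparison theorems, including one for the non-reversible proposal itself, are stated and proved in Section 4. Section 5 treats birth-death proposals with extra moves, and proposals with a hub or with single-site updates.

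## 2. Metropolis-Hastings generators on a graph: $M_1$ and $M_2$

Throughout, $G=(\mathcal X,E)$ is a finite connected simple graph with $n\ge2$ vertices. Paths are self-avoiding, and a single vertex counts as a path. A nonempty set of vertices is *connected* if it induces a connected subgraph. A *target* is a strictly positive probability distribution on $\mathcal X$.

**Definition 2.1 (Proposal on $G$).** A proposal on $G$ is a Markov generator $Q$ such that, for $x\ne y$, we have $Q(x,y)>0$ if and only if $xy\in E$.

**Definition 2.2 (The two MH generators).** For a proposal $Q$ and a target $\mu$, the generators $M_i=M_i(Q,\mu)$ have off-diagonal entries $M_i(x,y)=c_i(x,y)/\mu(x)$, where
$$
c_1(x,y)=\min\{\mu(x)Q(x,y),\mu(y)Q(y,x)\},\qquad
c_2(x,y)=\max\{\mu(x)Q(x,y),\mu(y)Q(y,x)\}.
$$

Both generators are irreducible and $\mu$-reversible, and $0<c_1\le c_2$ on $E$. Conversely, every such pair occurs.

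**Lemma 2.1.** *Let $m$ be a positive function on $\mathcal X$, let $0<c_1\le c_2$ be functions on $E$, and let $\mu$ be proportional to $m$. There is a proposal on $G$ for which $M_i(x,y)=c_i(x,y)/m(x)$ on every edge.*

**Proof.** Order the vertices. On an edge $xy$, put $Q(x,y)=c_1(x,y)/m(x)$ if $x<y$, and $Q(x,y)=c_2(x,y)/m(x)$ if $x>y$. ∎

For positive conductances $c$ on $E$, extended by zero to other pairs, write
$$
\Delta f(x)=\sum_y c(x,y)\big(f(x)-f(y)\big).
$$
Let $\emptyset\ne A\subsetneq\mathcal X$ and $D=\mathcal X\setminus A$, and let $\tau_A$ be the hitting time of $A$. For $x\in D$, the Green function $g(x,\cdot)$ is the unique function that vanishes on $A$ and satisfies $\Delta g(x,\cdot)=\mathbf 1_x$ on $D$. For $x\in A$ we put $g(x,\cdot)=0$. We write $\Delta_i$ and $g_i$ when $c=c_i$. The next lemma collects classical facts; see Lyons and Peres (2016, Chapters 2 and 3).

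**Lemma 2.2.** *The following hold.*

1. *The function $g$ is symmetric, and $0\le g(x,y)\le g(x,x)$. Every $f$ vanishing on $A$ satisfies $f=\sum_{z\in D}\Delta f(z)\,g(z,\cdot)$.*
2. *The chain with rates $c(x,y)/m(x)$ satisfies $\mathbb E_x\tau_A=\sum_y m(y)g(x,y)$.*
3. *Let $x\in D$ and $h=g(x,\cdot)$. There is a random path $\Gamma$ from $x$ to $A$, along which $h$ strictly decreases, such that*
$$\mathbb P(\Gamma\text{ steps from }a\text{ to }b)=c(a,b)\big(h(a)-h(b)\big)^+.$$
4. *If $\eta$ is a path from $y$ to $A$, then $g(x,y)\le\sum_{e\in\eta}1/c(e)$ for every $x$.*

**Proof.** The matrix of $\Delta$ restricted to $D$ is symmetric and positive definite, with inverse $g$. Together with the maximum principle, this gives (1). For (2), apply (1) to $u(x)=\mathbb E_x\tau_A$, which satisfies $\Delta u=m$ on $D$.

For (3), put $\theta(a,b)=c(a,b)(h(a)-h(b))^+$. At each $z\in D$, the outflow of $\theta$ equals its inflow plus $\mathbf 1_x(z)$, and there is no outflow from $A$. Start at $x$ and take steps with probabilities proportional to $\theta$ until $A$ is reached. By induction in decreasing order of $h$, the probability of visiting $z\in D$ is the outflow at $z$. This proves (3). It follows that $|h(a)-h(b)|\le1/c(a,b)$ on every edge, which gives (4). ∎

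## 3. The bypass number and its interpretation through minors

In this section we introduce the integer that governs the comparisons, and describe the graphs for which it is small.

**Definition 3.1 (Bypass number).** Let $\emptyset\ne A\subsetneq\mathcal X$. A *bypass system of size $k$* for $A$ consists of:

- a path $\gamma$ that ends in $A$ and has no other vertex in $A$;
- distinct vertices $a_1,\dots,a_k\notin A$, called *traps*, which appear on $\gamma$ in this order;
- for each $j$, a path $\eta_j$ from the successor $b_j$ of $a_j$ on $\gamma$ to the set $A$, which contains no trap and no vertex that precedes $b_j$ on $\gamma$.

The bypass number $\rho(G,A)$ is the largest size of such a system. We put $\rho(G)=\max_{o\in\mathcal X}\rho(G,\{o\})$.

The bypasses $\eta_j$ may meet one another and later parts of $\gamma$. We write $e_j$ for the edge $a_jb_j$. Since $b_j$ lies on $\eta_j$, it is not a trap. A single edge into $A$ is a system of size one, so $\rho(G,A)\ge1$.

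For an illustration, let $n\ge2k$. Take a path on $n$ vertices that begins $a_1,b_1,\dots,a_k,b_k$, and add the $k-1$ edges $b_{j-1}b_j$. Call this graph $B_{n,k}$. With $\eta_j=(b_j,b_{j+1},\dots,b_k)$, it has a system of size $k$ for $\{b_k\}$. A walker that follows the path meets all $k$ traps, whereas one that takes the first available bypass meets at most one.

Two graphs account for all large bypass numbers. The *fan* $F_r$ is a path on $r$ vertices with one further vertex adjacent to all of them. The *chain of triangles* $T_r$ is a path $v_0,\dots,v_{2r}$ with the additional edges $v_{2i-2}v_{2i}$ for $1\le i\le r$. Let $\operatorname{fan}(G)\ge1$ and $\operatorname{tri}(G)\ge0$ be the largest $r$ for which $F_r$, respectively $T_r$, is a minor of $G$.

**Theorem 3.1.** *The bypass number has the following properties.*

1. *For connected $A\ne\mathcal X$,*
$$\rho(G,A)\le\rho(G)\le\min\{\lfloor n/2\rfloor,\ |E|-n+2\}.$$
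2. *If $G'$ is a connected minor of $G$ with at least two vertices, then $\rho(G')\le\rho(G)$.*
3. *We have $\rho(G)=1$ if and only if $G$ is a tree or a cycle.*
4. *We have*
$$\max\{\lceil\operatorname{fan}(G)/2\rceil,\ \operatorname{tri}(G)\}\le\rho(G)\le1+\operatorname{fan}(G)\operatorname{tri}(G).$$

Here and in Section 4.3 we use an observation usually attributed to Gallai.

**(I)** *Every finite family of nonempty intervals $[l,r)$ has a pairwise disjoint subfamily whose set of left endpoints meets every interval of the family.*

To see this, select an interval with the largest left endpoint. Every interval that meets it contains that endpoint. Discard all of these and repeat.

**Proof of Theorem 3.1.** We begin with (1). If $A$ is connected, the bypasses can be continued inside $A$ to the last vertex $o$ of $\gamma$. Hence $\rho(G,A)\le\rho(G)$. In a system for $\{o\}$, the vertices $a_1,b_1,\dots,a_k,b_k$ are distinct, so $2k\le n$. Now delete the edges $e_2,\dots,e_k$. Each remaining piece of $\gamma$ contains some $b_j$, which is still joined to $o$ by $\eta_j$. The graph therefore stays connected, and $|E|-(k-1)\ge n-1$.

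For (2), represent the vertices of $G'$ by disjoint connected branch sets in $G$. Given a system for a single vertex of $G'$, lift $\gamma$ to a path through the corresponding branch sets, stopping on entering the final one. Replace each trap by the last vertex of the lifted path in its branch set. Each $\eta_j$ lifts to a path, inside the branch sets of its own vertices, from the successor of the new trap to the new endpoint. This gives a system of the same size in $G$.

For (3), suppose there is a system for $\{o\}$ with $k\ge2$. In $G-a_1$ there are two paths from $b_1$ to $o$, one through $a_2$ and one avoiding it. So $G-a_1$ contains a cycle, and $G$ is neither a tree nor a cycle. Conversely, if $G$ is neither, a shortest cycle has no chord and hence misses a vertex. Choose $a_1$ off this cycle with a neighbour $b_1$ on it, and let $a_2,b_2$ be the next two vertices of the cycle. The other arc from $b_1$ to $b_2$ completes a system of size two for $\{b_2\}$.

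We turn to (4). In $F_r$, follow the path and then step to the extra vertex. Taking the first, third, fifth, … vertices of the path as traps gives $\rho(F_r)\ge\lceil r/2\rceil$. In $T_r$ with $r\ge1$, the traps $v_1,v_3,\dots,v_{2r-1}$ give $\rho(T_r)\ge r$. The lower bound now follows from (2).

For the upper bound, take a system of size $k$ for $\{o\}$ and number the vertices of $\gamma$ consecutively. Contract each component of $G-V(\gamma)$ into its last neighbour on $\gamma$. For $j<k$, the path $\eta_j$ has two successive visits to $\gamma$, the first at a vertex $p_j$ with $a_j<p_j<a_{j+1}$ and the second beyond $a_{j+1}$. The contracted graph thus has an edge $p_jp_j'$ with $p_j'>a_{j+1}$. In particular, the $p_j$ are distinct and $p_j'\ge p_j+2$.

If $r$ of the intervals $[p_j,p_j')$ are disjoint, their chords together with $\gamma$ give a $T_r$ minor. If $r$ of them contain the same vertex $v$, contracting the part of $\gamma$ after $v$ to a point gives an $F_r$ minor. By (I), at most $\operatorname{tri}(G)$ vertices meet all $k-1$ intervals, and each meets at most $\operatorname{fan}(G)$ of them. ∎

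## 4. Worst-case comparisons between $Q$, $M_1$ and $M_2$

For an irreducible generator $M$ on $G$ with stationary distribution $\mu$, we consider three parameters.

- (Worst-case hitting time) For nonempty $A\subseteq\mathcal X$,
$$t_{hit}^A(M)=\max_x\mathbb E_x\tau_A(M).$$
- (Total variation mixing time)
$$t_{mix}(M)=\inf\Big\{t\ge0:\max_x\|e^{tM}(x,\cdot)-\mu\|_{TV}\le1/4\Big\}.$$
- (Hitting time of large connected sets)
$$t_{con}(M)=\max\{t_{hit}^A(M):A\text{ connected},\ \mu(A)\ge1/2\}.$$

In the first two theorems, suprema run over all proposals $Q$ on $G$ and all targets $\mu$.

**Theorem 4.1 (Best constant for hitting times).** *For every $\emptyset\ne A\subsetneq\mathcal X$,*
$$
\sup_{Q,\mu}\frac{t_{hit}^A(M_2)}{t_{hit}^A(M_1)}=\rho(G,A).
$$

By Theorem 3.1(3), the inequality $t_{hit}^{\{o\}}(M_2)\le t_{hit}^{\{o\}}(M_1)$ therefore holds for all $o$, $Q$ and $\mu$ exactly when $G$ is a tree or a cycle. On every other graph, it fails by a factor arbitrarily close to two, or worse.

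**Theorem 4.2 (Best constant for mixing times).** *There is a universal constant $C$ such that, for every $G$,*
$$
\sup_{Q,\mu}\frac{t_{con}(M_2)}{t_{con}(M_1)}=\rho(G),
\qquad
\frac{\rho(G)}{C}\le\sup_{Q,\mu}\frac{t_{mix}(M_2)}{t_{mix}(M_1)}\le C\rho(G).
$$
*In particular, the last supremum is bounded over a family of connected graphs if and only if, for some $r$, no graph in the family has $F_r$ or $T_r$ as a minor.*

We next let the target be the stationary distribution $\pi$ of $Q$, which need not be reversible. The additive reversiblization of $Q$ is then $\bar Q=(M_1+M_2)/2$. Choi and Huang (2020, Theorem 4.2) show that, started from $\pi$, each of $Q$, $\bar Q$ and $M_2$ has mean hitting times no larger than those of $M_1$.

**Theorem 4.3 (Stationary proposals).** *Let $Q$ be a proposal on $G$ with stationary distribution $\pi$, and let $M_i=M_i(Q,\pi)$. For every connected $A$,*
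$$
t_{hit}^A(Q)\le\min\{\lfloor n/2\rfloor,\ |E|-n+2\}\;t_{hit}^A(M_1).
$$
*On $B_{n,k}$, where $1\le k\le n/2$, this constant equals $k$ and is best possible. More precisely, with $A=\{b_k\}$, there is a sequence of proposals on $B_{n,k}$ with $\pi(b_k)>1/2$ along which*
$$
t_{hit}^A(M_1)\to1,\qquad t_{hit}^A(Q)\to k,\qquad
\liminf\min\{t_{hit}^A(\bar Q),t_{hit}^A(M_2)\}\ge\frac{k+1}{2}.
$$

**Remark 4.1.** By Lemma 2.1, the upper bounds in Theorems 4.1 and 4.2 apply to any two Peskun-ordered $\mu$-reversible generators with graph $G$. This includes the pairs $(M_1,\bar Q)$ and $(\bar Q,M_2)$. By rescaling time, two $\mu$-reversible generators with graph $G$ whose rates agree within a factor $L$ have mixing times that agree within a factor $CL\rho(G)$. For a fixed target, robustness thus extends from trees to every family with bounded $\rho$, with no restriction on degrees or on the original weights.

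**Remark 4.2.** The lower bounds choose the target as well as the proposal. Very small target probabilities cannot be avoided, since the ratio of mixing times is $O(\log(1/\mu_{\min}))$. Under the extra constraint $\mu=\pi$, we do not determine the best constant for each individual graph.

The three theorems are proved in turn below.

### 4.1. Proof of Theorem 4.1

The upper bound rests on the following lemma. Its proof uses the least superharmonic majorant, a classical object of potential theory and optimal stopping. We call $a$ the *tail* of the oriented edge $(a,b)$.

**Lemma 4.1.** *Let $h\ge0$ be any function vanishing on $A$. There is a set $J$ of oriented edges such that:*

1. *we have*
$$\sum_y\mu(y)h(y)\le t_{hit}^A(M_1)\sum_{(a,b)\in J}c_1(a,b)\big(h(a)-h(b)\big);$$
2. *for every $(a,b)\in J$, there is a path from $b$ to $A$ on which $h<h(a)$ and which contains the tail of no edge in $J$.*

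**Proof.** Consider the functions $R$ with $R=0$ on $A$, $R\ge h$, and $\Delta_1R\ge0$ on $D$. A large multiple of $\sum_{z\in D}g_1(z,\cdot)$ is one of them. By compactness, we may choose one that minimizes $\sum_yR(y)$. Put
$$
\nu=(\Delta_1R)|_D,\qquad K=\{z\in D:\nu(z)>0\}.
$$
Then $R=h$ on $K$. Otherwise we could lower $R$ slightly at a point of $K$ and keep all the constraints, since doing so only increases $\Delta_1R$ at the neighbours.

By Lemma 2.2(1), $h\le R=\sum_z\nu(z)g_1(z,\cdot)$. Lemma 2.2(2) then gives
$$
\sum_y\mu(y)h(y)\le t_{hit}^A(M_1)\sum_{z\in D}\nu(z).\tag{4.1}
$$

Let $W$ be the set of vertices from which some path to $A$ avoids $K$ and has non-increasing values of $R$. Then $A\subseteq W$ and $K\cap W=\emptyset$. Summing $\Delta_1R$ over the complement of $W$, we obtain
$$
\sum_{z\in D}\nu(z)=\sum_{a\notin W,\ b\in W}c_1(a,b)\big(R(a)-R(b)\big).\tag{4.2}
$$
Let $J$ consist of the pairs $(a,b)$ that contribute a positive term to (4.2).

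If $(a,b)\in J$, then $a\in K$, for otherwise prepending $a$ to the path from $b$ would show that $a\in W$. Hence $R(a)=h(a)$ and
$$
R(a)-R(b)\le h(a)-h(b).
$$
Together with (4.1) and (4.2), this proves (1).

Finally, the path witnessing $b\in W$ avoids $K$, which contains all the tails. Along this path, $h\le R\le R(b)<R(a)=h(a)$. This proves (2). ∎

**The upper bound.** Fix $x\in D$ and let $h=g_2(x,\cdot)$. Take $J$ from Lemma 4.1, and take the random path $\Gamma$ of Lemma 2.2(3) for the conductances $c_2$. Since $h(a)>h(b)$ on $J$ and $c_1\le c_2$,
$$
\mathbb E_x\tau_A(M_2)
\le t_{hit}^A(M_1)\sum_{(a,b)\in J}c_2(a,b)\big(h(a)-h(b)\big)
=t_{hit}^A(M_1)\,\mathbb E|\Gamma\cap J|.
$$
Here $|\Gamma\cap J|$ counts the steps of $\Gamma$ that belong to $J$.

For a realization of $\Gamma$, list these steps as $(a_1,b_1),\dots,(a_k,b_k)$. Let $\eta_j$ be the path given by Lemma 4.1(2). It avoids $a_1,\dots,a_k$. It also avoids every vertex preceding $b_j$ on $\Gamma$, because $h\ge h(a_j)$ at those vertices. We have found a bypass system, so $|\Gamma\cap J|\le\rho(G,A)$. The upper bound follows.

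**The lower bound.** The idea of changing conductances so as to steer a walk into places that delay it comes from Ding and Peres (2013). Our use of very large conductances resembles the lumping of states in Hermon and Peres (2018). Here we must realize an arbitrary bypass system with no loss in the constant.

Take a system of size $k=\rho(G,A)$, and shorten $\gamma$ so that it starts at $a_1$. For large $N$ and $e\in E$, define
$$
\begin{aligned}
c_1(e)&=1+\sum_{j=1}^k\Big(N^{2j-1}\mathbf 1\{e=e_j\}+N^{2j}\mathbf 1\{e\in\eta_j\}\Big),\\
c_2(e)&=c_1(e)+N^{2k+1}\mathbf 1\{e\in\gamma,\ e\notin\{e_1,\dots,e_k\}\}.
\end{aligned}\tag{4.3}
$$
Put $m(a_j)=N^{2j-1}$, and $m(y)=1/N$ at the other vertices of $D$. The positive values of $m$ on $A$ are arbitrary and do not affect $\tau_A$. Lemma 2.1 supplies a proposal and a target. Below, constants in $O(\cdot)$ depend only on $G$.

We first show that
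$$
t_{hit}^A(M_1)=1+O(1/N).\tag{4.4}
$$
Fix $l$ and let $f=g_1(a_l,\cdot)$. Lemma 2.2(4), applied to $e_l$ followed by $\eta_l$, and then to $\eta_j$, gives
$$
0\le f\le f(a_l)=O(1/N),\qquad f(b_j)\le nN^{-2j}.
$$
No bypass contains $a_j$, and neither does $e_i$ for $i\ne j$. The equation for $f$ at $a_j$ therefore reads
$$
\mathbf 1\{j=l\}=N^{2j-1}\big(f(a_j)-f(b_j)\big)+\sum_{y:\,ya_j\in E}\big(f(a_j)-f(y)\big).
$$
It follows that $m(a_j)g_1(a_l,a_j)=\mathbf 1\{j=l\}+O(1/N)$.

By symmetry of $g_1$, the function $u=\sum_jm(a_j)g_1(a_j,\cdot)$ equals $1+O(1/N)$ at every trap. It vanishes on $A$ and is harmonic at all other vertices, so $\max u=1+O(1/N)$. Since $c_1\ge1$ on $E$, we have $g_1\le n$. The other vertices of $D$ thus contribute at most $n^2/N$ to the sum in Lemma 2.2(2), and (4.4) follows.

Now let $h=g_2(a_1,\cdot)$. Let $U_j$ be the set of vertices of $\gamma$ up to and including $a_j$, with $U_0=\emptyset$. If $y$ lies on $\gamma$ outside $U_i$, every edge of $\gamma$ after $y$ has $c_2\ge N^{2i+1}$. Lemma 2.2(4) gives
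$$
h(y)\le nN^{-2i-1}\qquad\text{for }y\in V(\gamma)\setminus U_i,\quad0\le i\le k.\tag{4.5}
$$
For $1\le j\le k$, summing $\Delta_2h$ over $U_j$ and using $h\ge0$ yields
$$
1\le\sum_{y\in U_j,\ z\notin U_j}c_2(y,z)h(y).
$$
Expand $c_2$ according to (4.3). The only edge of $\gamma$ leaving $U_j$ is $e_j$, so three kinds of term occur.

- The term $N^{2j-1}$ on $e_j$ contributes $m(a_j)h(a_j)$.
- Each constant term contributes at most $n/N$, by (4.5) with $i=0$.
- A term $N^{2i}$ occurs only if $y$ lies on $\eta_i$. Then $y\notin U_i$, and by (4.5) the term contributes at most $n/N$.

Hence $m(a_j)h(a_j)\ge1-O(1/N)$ for every $j$, and
$$
t_{hit}^A(M_2)\ge\sum_{j=1}^km(a_j)h(a_j)\ge k-O(1/N).
$$
Combining this with (4.4) and letting $N\to\infty$ completes the proof. ∎

### 4.2. Proof of Theorem 4.2

Put $t_{prod}(M)=\max_{S\ne\emptyset}\mu(S)\,t_{hit}^S(M)$. We use the theorem of Aldous (1982), also stated in the introduction of Oliveira (2012): there is a universal constant $C_0$ such that every irreducible reversible generator on a finite state space satisfies
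$$
C_0^{-1}t_{prod}\le t_{mix}\le C_0\,t_{prod}.\tag{4.6}
$$

Applying Theorem 4.1 to all sets $S$ would not suffice, because $\rho(G,S)$ can be large even on a tree. An example is a comb with $S$ the set of its leaves. We therefore pass to connected sets. Without the connectivity requirement, the first inequality below is due to Griffiths, Kang, Oliveira and Patel (2014). The use of connected level sets follows Fountoulakis and Reed (2007).

**Lemma 4.2.** *Every $\mu$-reversible generator $M$ with graph $G$ satisfies $t_{prod}\le t_{con}\le2t_{prod}$.*

**Proof.** The second inequality is immediate. For the first, let $c(x,y)=\mu(x)M(x,y)$ on edges. Fix $x\ne y$ and solve $\Delta h=\mathbf 1_x-\mathbf 1_y$ on $\mathcal X$. Add a constant to $h$ so that both $\{h\le0\}$ and $\{h\ge0\}$ have mass at least $1/2$.

Let $B=\{h\le0\}$. If $B\ne\mathcal X$, the sum of $\Delta h$ over any component of $B$ is negative, so that component contains $y$. Hence $B$ is connected and contains $y$. Outside $B$ we have $\Delta h^+\le\Delta h=\mathbf 1_x$. Lemma 2.2(1) and (2), applied with $B$ in place of $A$, give
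$$
\mu(h^+)\le\mathbb E_x\tau_B\le t_{con}.
$$
This is also true if $B=\mathcal X$. Exchanging $x$ and $y$ gives $\mu(h^-)\le t_{con}$.

For nonempty $S$, solve $-Mf=\mu(S)-\mathbf 1_S$. By symmetry of $\Delta$,
$$
f(x)-f(y)=\sum_z\mu(z)h(z)\big(\mu(S)-\mathbf 1_S(z)\big)
\le\mu(S)\mu(h^+)+(1-\mu(S))\mu(h^-)\le t_{con}.
$$
Since $x$ and $y$ were arbitrary, Dynkin's formula gives
$$
\mu(S)\,\mathbb E_x\tau_S=f(x)-\mathbb E_xf(X_{\tau_S})\le t_{con}.\qquad∎
$$

Theorems 4.1 and 3.1(1) show that $t_{con}(M_2)\le\rho(G)\,t_{con}(M_1)$.

For the converse, choose $o$ with $\rho(G,\{o\})=\rho(G)$. In the construction of Section 4.1, take $m(o)$ so large that $\mu(o)>1/2$. Every set of mass at least $1/2$ then contains $o$, so $t_{con}=t_{hit}^{\{o\}}$ for both generators. Their ratio tends to $\rho(G)$.

Finally, (4.6) and Lemma 4.2 give $t_{con}/(2C_0)\le t_{mix}\le C_0t_{con}$. This proves the mixing time bounds with $C=2C_0^2$. The statement about minors follows from Theorem 3.1(4). ∎

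### 4.3. Proof of Theorem 4.3

**The upper bound.** We may assume $A\ne\mathcal X$. Write $q(y,z)=\pi(y)Q(y,z)$ for $y\ne z$. Fix $x\in D$, and let $\pi(y)h(y)$ be the expected time that the $Q$-chain started at $x$ spends at $y$ before $\tau_A$. Then $h\ge0$, $h$ vanishes on $A$, and $\mathbb E_x\tau_A(Q)=\sum_y\pi(y)h(y)$. Counting jumps out of and into $y\in D$ gives
$$
\sum_{z\ne y}\big(h(y)q(y,z)-h(z)q(z,y)\big)=\mathbf 1_x(y).
$$

Without reversibility, Lemma 2.2(3) is unavailable. We replace it by a level set argument similar to that of Addario-Berry and Roberts (2018, Section 4). Let $t\ge0$ and let $S$ be a component of $\{h>t\}$. By stationarity, the total $q$-flows into and out of $S$ are equal. Summing the last identity over $S$ therefore gives
$$
\begin{aligned}
\mathbf 1\{x\in S\}
&=\sum_{y\in S,\ z\notin S}\Big((h(y)-t)q(y,z)+(t-h(z))q(z,y)\Big)\\
&\ge\sum_{y\in S,\ z\notin S}c_1(y,z)\big(h(y)-h(z)\big)>0.
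\end{aligned}
$$
Thus $\{h>t\}$, when nonempty, is connected and contains $x$. Moreover,
$$
\sum_{y,z:\ h(z)\le t<h(y)}c_1(y,z)\big(h(y)-h(z)\big)\le1.\tag{4.7}
$$

Take $J$ from Lemma 4.1, and apply (I) to the intervals $[h(b),h(a))$ for $(a,b)\in J$. We obtain edges $e_j=(a_j,b_j)\in J$, $1\le j\le r$, with
$$
h(a_1)>h(b_1)\ge h(a_2)>h(b_2)\ge\dots\ge h(a_r)>h(b_r),
$$
such that every interval contains one of the levels $h(b_j)$. Lemma 4.1(1), together with (4.7) at these $r$ levels, gives
$$
\mathbb E_x\tau_A(Q)\le r\,t_{hit}^A(M_1).
$$

It remains to bound $r$. The $a_j$ are distinct, the $b_j$ are distinct, and no $b_j$ is a tail, by Lemma 4.1(2). Hence $2r\le n$.

Next, delete $e_2,\dots,e_r$ from $G$. None of these edges lies inside $A$, so $A$ is contained in one component $Z$ of the remaining graph. By Lemma 4.1(2), every $b_j$ lies in $Z$, and hence so does $a_1$. In $G$, the vertices $x$ and $a_j$ are joined inside $\{h>h(b_j)\}$, by a path that uses none of $e_j,\dots,e_r$. The case $j=1$ shows that $x\in Z$. Induction on $j$ then shows that $a_j\in Z$, because both ends of every earlier deleted edge already lie in $Z$. The remaining graph is therefore connected, and $r\le|E|-n+2$.

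**Sharpness.** On $B_{n,k}$, take the bypass system described in Section 3. Take $c_1$ and $m$ from Section 4.1, with $m(b_k)$ larger than the sum of the other masses. Starting from $q=c_1$, add
$$
z_j=N^{2j-3/2}
$$
to each arc of the directed triangle $b_{j-1}\to a_j\to b_j\to b_{j-1}$, for $2\le j\le k$. Set $Q(x,y)=q(x,y)/m(x)$ for $x\ne y$.

The added flow is a circulation, so $\pi$ is proportional to $m$. The triangles are edge-disjoint, so $M_1(Q,\pi)$ has rates $c_1/m$. By (4.4), $t_{hit}^A(M_1)\to1$.

Start at $a_1$. Under each of $Q$, $\bar Q$ and $M_2$, the mean holding time at every $a_j$ tends to one, since $z_j=o(N^{2j-1})$. For $j\ge2$, the first exit from $\{a_1,b_1,\dots,a_{j-1},b_{j-1}\}$ is a jump from $b_{j-1}$ to $a_j$ or to $b_j$, chosen in proportion to the two rates. We have
$$
c_1(b_{j-1},a_j)=1,\qquad c_1(b_{j-1},b_j)=O(N^{2j-2})=o(z_j).
$$
The probability that this jump goes to $a_j$ therefore tends to $1$ under $Q$, and to $1/2$ under $\bar Q$ and $M_2$.

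Adding the first holding times at the traps gives the lower bounds $k-o(1)$ and $(k+1)/2-o(1)$, respectively. The upper bound already proved then shows that $t_{hit}^A(Q)\to k$. ∎

## 5. Examples

We evaluate the bypass number in two settings. It stays small for sparse extensions of birth-death proposals, and it can be proportional to the number of states when many moves are available.

### 5.1. Birth-death proposals with extra moves

Choi and Huang compare the fastest strong stationary times of $M_1$ and $M_2$ when the proposal graph is a path. In the worst case, each edge added to the path raises the best hitting time constant by exactly one.

**Proposition 5.1.** *Let $G$ be a path on $n$ vertices with $r$ additional edges. For every proposal on $G$, every target and every state $o$,*
$$
t_{hit}^{\{o\}}(M_2)\le(r+1)\,t_{hit}^{\{o\}}(M_1),\qquad
t_{mix}(M_2)\le C(r+1)\,t_{mix}(M_1).
$$
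*If $n\ge2r+2$, the first constant is best possible over such graphs. The second is then of optimal order, even among proposals for which the target is stationary.*

**Proof.** Here $|E|-n+2=r+1$, so the inequalities follow from Theorems 3.1(1), 4.1 and 4.2. The graph $B_{n,r+1}$ has bypass number $r+1$, which proves sharpness of the first.

Along the stationary proposals of Theorem 4.3 on this graph, $t_{con}=t_{hit}^{\{b_{r+1}\}}$. By (4.6) and Lemma 4.2, the lower limit of $t_{mix}(M_2)/t_{mix}(M_1)$ is at least $(r+2)/(2C)$. ∎

### 5.2. Proposals with a hub and single-site proposals

Call a state a *hub* if it is adjacent to every other state. Proposals that flip one coordinate of $\{0,1\}^d$ have the hypercube as their graph.

**Proposition 5.2.**

1. *If $o$ is a hub and a longest path in $G-o$ has $\ell$ vertices, then $\rho(G,\{o\})=\lceil\ell/2\rceil$. In particular, the complete graph has $\rho(K_n)=\lfloor n/2\rfloor$.*
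2. *For $d\ge2$, the hypercube $\{0,1\}^d$ has bypass number between $2^{d-2}$ and $2^{d-1}$.*

**Proof.** For (1), traps lie on a path in $G-o$ and are never consecutive, so there are at most $\lceil\ell/2\rceil$ of them. For equality, follow a longest path and then step to $o$. Put traps at the odd positions, and let each nontrivial bypass be the direct edge to $o$.

For (2), contract the face $\{x_d=1\}$ to a single vertex. It becomes a hub, and the opposite face has a Hamiltonian path on $2^{d-1}$ vertices. The lower bound follows from (1) and Theorem 3.1(2), and the upper bound from Theorem 3.1(1). ∎

**Remark 5.1.** Suppose that $o$ is a hub and $n$ is even. Then the constant in Theorem 4.1 for $A=\{o\}$ equals $n/2$ exactly when $G-o$ has a Hamiltonian path. Computing the best comparison constant from $G$ and $A$ is therefore NP-hard.

## References

L. Addario-Berry and M. I. Roberts (2018). Mixing time bounds via bottleneck sequences. *J. Stat. Phys.* 173. arXiv:1610.07874.

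D. Aldous (1982). Some inequalities for reversible Markov chains. *J. London Math. Soc.* (2) 25, 564–576.

M. C. H. Choi and L.-J. Huang (2020). On hitting time, mixing time and geometric interpretations of Metropolis-Hastings reversiblizations. *J. Theoret. Probab.* 33. arXiv:1810.11763.

J. Ding and Y. Peres (2013). Sensitivity of mixing times. *Electron. Commun. Probab.* 18. arXiv:1304.0244.

J. A. Fill and J. Kahn (2013). Comparison inequalities and fastest-mixing Markov chains. *Ann. Appl. Probab.* 23. arXiv:1109.6075.

N. Fountoulakis and B. A. Reed (2007). Faster mixing and small bottlenecks. *Probab. Theory Related Fields* 137, 475–486.

S. Griffiths, R. J. Kang, R. I. Oliveira and V. Patel (2014). Tight inequalities among set hitting times in Markov chains. *Proc. Amer. Math. Soc.* 142. arXiv:1209.0039.

J. Hermon and G. Kozma (2020). Sensitivity of mixing times of Cayley graphs. arXiv:2008.07517.

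J. Hermon and Y. Peres (2018). On sensitivity of mixing times and cutoff. *Electron. J. Probab.* 23, no. 25.

R. Lyons and Y. Peres (2016). *Probability on Trees and Networks.* Cambridge University Press.

R. Lyons and G. White (2023). Monotonicity for continuous-time random walks. *Ann. Probab.* 51.

R. I. Oliveira (2012). Mixing and hitting times for finite Markov chains. *Electron. J. Probab.* 17. arXiv:1108.1708.

Y. Peres and P. Sousi (2015). Mixing times are hitting times of large sets. *J. Theoret. Probab.* 28. arXiv:1108.0133.
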